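# A sequential solution with subpolynomially many denoiser calls for non-uniform interval constraints under a maximum principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Noo showed that one unconstrained denoising step, followed by thresholding, solves anisotropic total variation (TV) denoising with a uniform interval constraint. They also showed that this fails for non-uniform intervals and for the Huber penalty. We study how many unconstrained steps are needed in general, when the denoiser is a black box in which only the input image and the scalar penalty strength can be changed.

Suppose that the penalty is convex and that its denoiser is nonexpansive in the maximum norm at every strength. This holds for all sums of convex functions of pixel differences. Then arbitrary intervals, and more generally any separable convex term, can be imposed to pixelwise accuracy $\varepsilon$ with $n^{O(\log n/\log\log n)}$ calls. Here $n=\lceil\log_2(2M/\varepsilon)\rceil$, and $M$ is a known bound on the scaled Lagrange multipliers. The count is $(M/\varepsilon)^{o(1)}$ and has no further dependence on the number of pixels or on the penalty. The hypothesis is sharp: if the Lipschitz constant 1 is replaced by any fixed larger number, deterministic methods need $\Omega((M/\varepsilon)^{2/5})$ calls in the worst case, even for non-negativity constraints. For the weighted fused lasso with arbitrary intervals on $N$ pixels, $O(\log N)$ calls give the exact solution.

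**Keywords:** denoising; interval constraints; proximal map; operator splitting; maximum principle; Huber penalty; fused lasso; oracle complexity

## 1. Introduction

Penalized denoising combines a penalty that couples the pixels with terms that act on one pixel at a time. The latter include bounds on the intensities, sparsity terms and spatially varying statistical weights. A good solver is often available for the penalty alone, and one would like to reuse it when such terms are added.

Xu and Noo [1] proved that a single use suffices for anisotropic TV when all pixels share one interval: the constrained solution is the thresholded unconstrained one. They also gave two three-pixel counterexamples, one with non-uniform intervals and one with the Huber penalty.

Outside such special cases, the standard remedy is a splitting method, which alternates the denoiser with pixelwise operations. The known general bounds for these methods grow like a power of the inverse accuracy or of a condition number (see Sec. 4). This leaves a wide gap between one call and polynomially many.

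We show that the polynomial cost can be avoided for a large class of penalties, which includes anisotropic TV, Huber, quadratic and generalized Gaussian penalties on arbitrary graphs. The property we need is a maximum principle: changing each input pixel by at most $\delta$ changes each output pixel by at most $\delta$. The penalty need not be smooth, quadratic, or even known to the method, and the data weights inside the denoiser are never changed.

The main step splits a problem with condition number $\kappa$ into subproblems of two kinds, whose condition numbers multiply to about $\kappa$. Solving one of each kind halves the error in the maximum norm. We apply this step recursively.

Sec. 2 states and proves the main theorem. Sec. 3 gives an exact sequential solution for the fused lasso with non-uniform weights and intervals. Earlier work and limitations are discussed in Sec. 4, and Sec. 5 concludes. The Appendix contains the examples that prove the lower bound.

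## 2. Denoising with arbitrary separable convex terms

Consider the problem

$$
\min_x\ \sum_{i=1}^N\frac{w_i}{2}(x_i-y_i)^2+\sum_{i=1}^N g_i(x_i)+R(x), \tag{1}
$$

where $w_i>0$, and $R$ and the $g_i$ are closed proper convex functions. Interval constraints correspond to indicator functions $g_i=\iota_{[l_i,u_i]}$. Throughout, $\|\cdot\|$ is the maximum norm.

The penalty $R$ is accessible only through the unconstrained denoiser

$$
D_t(z)=\arg\min_x\ \sum_i\frac{w_i}{2}(x_i-z_i)^2+tR(x),\qquad t>0.
$$

A *call* is one evaluation of $D_t(z)$, for $t$ and $z$ of our choice. With $T=\operatorname{diag}(w)^{-1}\partial R$, we have

$$
x=D_t(z)\iff z-x\in tT(x). \tag{2}
$$

The $g_i$ are accessed through the scalar maps

$$
P_{i,\tau}(s)=\arg\min_r\ \frac{w_i}{2}(r-s)^2+\tau g_i(r).
$$

For an interval constraint, $P_{i,\tau}$ is thresholding to the interval.

We make two assumptions. The first is the maximum principle

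$$
\|D_t(z)-D_t(z')\|\le\|z-z'\|\qquad\text{for all } z,z' \text{ and } t>0. \tag{3}
$$

The second is that the minimizer $x^*$ of (1) satisfies the Karush-Kuhn-Tucker (KKT) conditions with a multiplier bounded by a known number $M$:

$$
x^*-y+\mu+\xi^*=0,\qquad w_i\mu_i\in\partial g_i(x_i^*),\qquad \xi^*\in T(x^*),\qquad \|\mu\|\le M. \tag{4}
$$

**Theorem 1.** *Assume (3) and (4). Let $0<\varepsilon\le M/8$ and $n=\lceil\log_2(2M/\varepsilon)\rceil$. For each integer $k\ge2$, a deterministic method finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ using at most*

$$
1+(n+1)\,(12^k n)^{\lceil\log_k n\rceil} \tag{5}
$$

*calls. The remaining work is $O(N)$ arithmetic operations and evaluations of the $P_{i,\tau}$ per call. For $k=\lceil\log_2 n\rceil$, the bound (5) is*

$$
n^{O(\log n/\log\log n)}=(M/\varepsilon)^{o(1)},
$$

*with absolute constants.*

For interval constraints, a final thresholding makes $\hat x$ feasible without increasing its error.

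The constant 1 implicit in (3) cannot be relaxed.

**Theorem 2.** *Let $1<C\le2$, $w_i=1$ and $g_i=\iota_{[0,\infty)}$. Suppose that a deterministic method attains $\|\hat x-x^*\|\le\varepsilon$, in every dimension, on all instances that satisfy (4) and whose denoisers $D_t$ are all $C$-Lipschitz in the maximum norm. Then on some such instance the number of calls is at least*

$$
\left(\frac{(C-1)M}{80\,\varepsilon}\right)^{2/5}-3 .
$$

Theorem 2 is proved in the Appendix. In the rest of this section we check the assumptions for the usual penalties and then prove Theorem 1.

### 2.1. Penalties that are covered

Assumption (3) holds whenever $R$ is finite, convex, unchanged by the addition of a constant image, and submodular:

$$
R(x\wedge x')+R(x\vee x')\le R(x)+R(x').
$$

Here $\wedge$ and $\vee$ are the pixelwise minimum and maximum. This fact is classical (cf. [2]), and we recall the argument.

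Let $x=D_t(z)$ and $x'=D_t(z')$ be distinct. After exchanging them if necessary, $d=\|x-x'\|=\max_i(x_i-x_i')$. Let $S$ be the set where this maximum is attained. For small $h>0$, submodularity applied to $x$ and $x'+(d-h)\mathbf 1$ gives

$$
R(x-h\mathbf 1_S)+R(x'+h\mathbf 1_S)\le R(x)+R(x').
$$

By the subgradient inequality, $\xi=(z-x)/t$ and $\xi'=(z'-x')/t$ satisfy $\sum_{i\in S}w_i(\xi_i-\xi_i')\ge0$. Hence $\xi_i\ge\xi_i'$ for some $i\in S$, and there $z_i-z_i'\ge d$. This proves (3).

In particular, (3) holds for

$$
R(x)=\sum_{i,j}\beta_{ij}\,\phi_{ij}(x_i-x_j),\qquad \beta_{ij}\ge0,
$$

with arbitrary finite convex $\phi_{ij}$. Since $R$ is finite, a multiplier as in (4) exists.

If the $\phi_{ij}$ are 1-Lipschitz, as for TV and Huber, every element of $T(x)$ has norm at most $B=\max_i w_i^{-1}\sum_j(\beta_{ij}+\beta_{ji})$. By (4), $\mu_i=(\mathrm{id}-P_{i,1})(y_i-\xi_i^*)$, and $\mathrm{id}-P_{i,1}$ is 1-Lipschitz. We may therefore take

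$$
M=B+\max_i|y_i-P_{i,1}(y_i)|. \tag{6}
$$

For interval constraints, the last term is the largest distance from a data value to its interval. The bound does not involve the Huber smoothing parameter.

### 2.2. A comparison lemma

**Lemma 1.** *Let $-e\in T(x)$, $-e'\in T(x')$ and $\theta\ge0$. Suppose that $(e_i-e_i')(x_i-x_i')>0$ whenever $|x_i-x_i'|>\theta$. Then $\|x-x'\|\le\theta$.*

*Proof.* By (2), $x=D_t(x-te)$ and $x'=D_t(x'-te')$. Hence (3) gives

$$
\|x-x'\|\le\|(x-x')-t(e-e')\|\qquad\text{for all }t>0.
$$

If $\|x-x'\|>\theta$, then for small $t$ every coordinate of largest modulus strictly decreases in modulus on the right side. This is a contradiction. ∎

We work with pixelwise maps $f(x)=(f_i(x_i))_i$ whose difference quotients lie in an interval $[a,b]$ with $a>0$. The inclusion

$$
0\in T(x)+f(x)
$$

is equivalent to $x=D_t(x-tf(x))$. For $t=1/b$ the right side is a contraction by (3), so there is a unique solution. We denote it by $X(f)$. For a constant vector $c$, Lemma 1 gives

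$$
\|X(f+c)-X(f)\|\le\|c\|/a. \tag{7}
$$

### 2.3. Splitting the range of slopes

Let $S_\theta(s)=\operatorname{sign}(s)\max\{|s|-\theta,0\}$ denote soft thresholding. Suppose that we know an image $z$ with $\|z-X(f)\|\le\delta$. Put $\theta=\delta/2$. For $\lambda>0$ and an image $v$, define

$$
f_i^+(s)=f_i(s)+\lambda(s-z_i), \tag{8a}
$$

$$
f_i^{v}(s)=f_i(v_i)+a(s-v_i)+\lambda S_\theta(s-z_i). \tag{8b}
$$

The slopes of $f^+$ lie in $[a+\lambda,b+\lambda]$, and those of $f^v$ lie in $[a,a+\lambda]$. Both problems are much better conditioned than the original one when $a\ll\lambda\ll b$.

In (8b), the steep part of $f$ is frozen at its value at $v$, and a soft interval constraint is placed around $z$. The next lemma shows that freezing is harmless when $v$ solves the first problem.

**Lemma 2.** *If $v=X(f^+)$, then*

$$
\|v-X(f)\|\le\delta\qquad\text{and}\qquad\|X(f^v)-X(f)\|\le\delta/2 .
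$$

*Proof.* Write $\bar x=X(f)$ and $r=X(f^v)$. We have $\bar x=X(f^++c)$ for the constant vector $c=-\lambda(\bar x-z)$. Thus (7) gives $\|v-\bar x\|\le\lambda\delta/(a+\lambda)\le\delta$.

We next compare $r$ with $v$. Suppose that $r_i-v_i>\theta$. Since $S_\theta(s)\ge s-\theta$ for every $s$,

$$
\begin{aligned}
f_i^v(r_i)-f_i^+(v_i)&=a(r_i-v_i)+\lambda\big[S_\theta(r_i-z_i)-(v_i-z_i)\big]\\
&\ge a(r_i-v_i)+\lambda(r_i-v_i-\theta)>0 .
\end{aligned}
$$

The case $r_i-v_i<-\theta$ is symmetric. Lemma 1 yields

$$
\|r-v\|\le\theta. \tag{9}
$$

Finally we compare $r$ with $\bar x$. Suppose that $r_i-\bar x_i>\theta$. This has two consequences.

- By (9), $v_i>\bar x_i$. Hence $f_i(v_i)-f_i(\bar x_i)\ge a(v_i-\bar x_i)$.
- Since $\bar x_i\ge z_i-2\theta$, we have $r_i-z_i>-\theta$. Hence $S_\theta(r_i-z_i)\ge0$.

Together they give

$$
f_i^v(r_i)-f_i(\bar x_i)\ge a(r_i-\bar x_i)>0 .
$$

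The opposite sign is again symmetric, and Lemma 1 gives $\|r-\bar x\|\le\theta$. ∎

### 2.4. The recursion

For an integer $\nu\ge1$, say that $f$ has *type* $(a,\nu)$ if its difference quotients lie in $[a,\,a+2^\nu a]$. A *halving of order $\nu$* takes such an $f$, together with $z$ and $\delta$ satisfying $\|z-X(f)\|\le\delta$, and returns an image within $\delta/2$ of $X(f)$. We construct halvings recursively and write $H(\nu)$ for their number of calls.

**Order one.** Return $D_t(z-tf(z))$ with $t=1/(2a)$. The slopes of $\mathrm{id}-tf$ lie in $[-1/2,1/2]$, so (3) shows that the error is halved. Thus $H(1)=1$.

**Order $\nu=p+q$, with integers $p,q\ge1$.** Take $\lambda=2^qa$. Since $2^\nu a\le2^p(a+\lambda)$, the map $f^+$ has type $(a+\lambda,p)$. For every $v$, the map $f^v$ has type $(a,q)$. One *round* consists of two steps.

1. Starting from $z$ with error bound $2\delta$, apply $\nu+4$ successive halvings of order $p$ to $f^+$. Call the result $\tilde v$.
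2. Starting from $z$ with error bound $2\delta$, apply four successive halvings of order $q$ to $f^{\tilde v}$. Call the result $z'$.

We check the starting bounds and the final error. Let $v=X(f^+)$. By Lemma 2, $\|z-v\|\le2\delta$. So step 1 is legitimate, and $\|\tilde v-v\|\le2^{-\nu-3}\delta$.

The maps $f^{\tilde v}$ and $f^v$ differ by a constant vector of norm at most $2^\nu a\|\tilde v-v\|\le a\delta/8$. By (7) and Lemma 2,

$$
\|X(f^{\tilde v})-X(f)\|\le\frac\delta8+\frac\delta2 .
$$

In particular $\|z-X(f^{\tilde v})\|\le2\delta$, so step 2 is legitimate. Its result is within $\delta/8$ of $X(f^{\tilde v})$. Therefore

$$
\|z'-X(f)\|\le 3\delta/4 .
$$

We perform three rounds, replacing $(z,\delta)$ by $(z',3\delta/4)$ after each. As $(3/4)^3<1/2$, this is a halving of order $\nu$, and

$$
H(\nu)=3(\nu+4)H(p)+12H(q). \tag{10}
$$

Fix $k\ge2$, and always choose $p$ to be the largest of $1,k,k^2,\dots$ that is smaller than $\nu$. Let $H_j$ be the maximum of $H(\nu)$ over $\nu\le\min\{n,k^j\}$, so that $H_0=1$.

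If $k^{j-1}<\nu\le k^j$, then $p=k^{j-1}$. At most $k-1$ applications of (10) reduce the order in its last term to $k^{j-1}$ or less. Hence

$$
H_j\le\left[3(n+4)\frac{12^{k-1}-1}{11}+12^{k-1}\right]H_{j-1}\le12^k n\,H_{j-1},
$$

and so

$$
H(n)\le(12^kn)^{\lceil\log_kn\rceil}. \tag{11}
$$

### 2.5. Proof of Theorem 1

Put $\tau=2^{-n}$ and define

$$
\gamma_i(s)=\frac{s-P_{i,\tau}(s)}{\tau},\qquad f_i(s)=s-y_i+\gamma_i(s).
$$

Each $P_{i,\tau}$ is nondecreasing and 1-Lipschitz, so $f$ has type $(1,n)$.

By (4), $P_{i,\tau}(x_i^*+\tau\mu_i)=x_i^*$, that is, $\gamma_i(x_i^*+\tau\mu_i)=\mu_i$. If $s-x_i^*>\tau M$, it follows that $\gamma_i(s)\ge\mu_i$, and hence

$$
f_i(s)>x_i^*-y_i+\mu_i=-\xi_i^* .
$$

The reverse inequality holds if $s-x_i^*<-\tau M$. Lemma 1 therefore gives

$$
\|X(f)-x^*\|\le\tau M .
$$

The first call computes $z=D_1(y)$. Since $x^*=D_1(y-\mu)$, we have $\|z-x^*\|\le M$, and thus $\|z-X(f)\|\le2M$. After $n+1$ halvings of order $n$, we obtain $\hat x$ with $\|\hat x-X(f)\|\le\tau M$. Consequently $\|\hat x-x^*\|\le2\tau M\le\varepsilon$. The count (5) follows from (11).

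Every scalar function in the recursion is an affine function plus either $\gamma_i$ or a multiple of a shifted soft threshold. It can be stored and evaluated at constant cost per pixel. Each internal node of the recursion tree has at least two children, so there are fewer internal nodes than calls. This gives the stated bound on the remaining work.

Finally, $k=\lceil\log_2n\rceil$ gives $12^k=n^{O(1)}$ and $\log_kn=O(\log n/\log\log n)$. ∎

## 3. An exact solution for the fused lasso with non-uniform intervals

For anisotropic TV, the level sets of the solution can be found directly. Let

$$
R(x)=\sum_{i,j}\beta_{ij}|x_i-x_j|,\qquad g_i(s)=\eta_i|s|+\iota_{[l_i,u_i]}(s), \tag{12}
$$

with $\beta_{ij},\eta_i\ge0$ and nonempty intervals, which need not contain zero. Let $s_1<\dots<s_K$ be the distinct numbers among zero and the finite interval endpoints. Then $K\le2N+1$.

**Theorem 3.** *For (12) and arbitrary positive weights $w_i$, the exact minimizer of (1) can be computed with $\lceil\log_2(K+1)\rceil+1$ calls to $D_1$.*

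The proof adapts the level-set bisection of Hochbaum [3] and of Chambolle and Darbon [4]. Large offsets in the input allow one call to the unmodified denoiser to treat all current subproblems at once.

*Proof.* Take $B$ and $M$ as in (6). Let $c_i(s)$ be the right derivative of $g_i/w_i$ at $s$, thresholded to $[-M,M]$. The derivative is read as $-\infty$ for $s<l_i$ and as $+\infty$ for $s\ge u_i$. By (4) and convexity,

$$
x_i^*>s\ \Rightarrow\ \mu_i\ge c_i(s),\qquad x_i^*\le s\ \Rightarrow\ \mu_i\le c_i(s). \tag{13}
$$

Suppose that we know integer labels $r_i$ such that $r_i<r_j$ implies $x_i^*<x_j^*$. Pixels with a common label form a *block*. Given an image $z$, choose $\Lambda>2(\|z\|+B)$ and compute

$$
\tilde x=D_1(z+\Lambda r),\qquad v=\tilde x-\Lambda r .
$$

Then $\tilde\xi=z-v$ belongs to $T(\tilde x)$, so $\|v\|\le\|z\|+B$. Thus $\tilde x$ and $x^*$ order distinct blocks in the same strict way.

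We claim that if $z_i=y_i-c_i(s)$ throughout a block $I$, then

$$
x_i^*>s\iff v_i>s\qquad(i\in I). \tag{14}
$$

Let $S=\{i\in I:x_i^*>s\ge v_i\}$. On $S$, (13) gives

$$
\xi_i^*=y_i-x_i^*-\mu_i<z_i-s\le\tilde\xi_i .
$$

On the other hand, $\sum_{i\in S}w_i(\xi_i^*-\tilde\xi_i)$ is a sum over edges joining some $i\in S$ to some $j\notin S$. Each edge contributes its weight times $\sigma^*-\tilde\sigma$, where $\sigma^*$ and $\tilde\sigma$ are subgradients of $|\cdot|$ at $x_i^*-x_j^*$ and $\tilde x_i-\tilde x_j$. There are three cases.

- If $j\notin I$, then $\sigma^*=\tilde\sigma$.
- If $j\in I$ and $x_j^*\le s$, then $\sigma^*=1$.
- Otherwise $j\in I$ and $v_j>s$, so $\tilde\sigma=-1$.

Every contribution is non-negative, so $S$ is empty. Exchanging the roles of the two solutions shows that $\{i\in I:v_i>s\ge x_i^*\}$ is also empty. This proves (14).

The numbers $s_j$ divide the real line into $K+1$ cells $(s_j,s_{j+1}]$, where $s_0=-\infty$ and $s_{K+1}=+\infty$. For each pixel we maintain a run of consecutive cells that contains $x_i^*$, starting with all cells. Any two runs will be equal or disjoint, so the index of the first cell is a valid label. By (14), one call bisects all runs simultaneously. After $\lceil\log_2(K+1)\rceil$ calls, the cell of every pixel is known.

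On the block with cell $(s_j,s_{j+1}]$, the value $c_i(s)$ is the same for all real $s\in[s_j,s_{j+1})$. Make one more call with these values. Then (14) holds for all such $s$ at once, which forces $x_i^*=\min\{v_i,s_{j+1}\}$. ∎

## 4. Discussion

**Exact decompositions.** Besides [1], conditions under which the proximal map of a sum is a composition of two proximal maps were given by Yu [5] and by Pustelnik and Condat [6]. Adly, Bourdin and Caubet [7] obtained a general decomposition in which one factor is defined implicitly and is computed iteratively. Theorem 1 bounds the length of the sequence that is needed when a single composition fails.

**Splitting methods.** With uniform weights, accelerated proximal gradient descent [8] applied to the smoothed problem of Sec. 2.5 uses $O(\sqrt{M/\varepsilon}\,\log(NM/\varepsilon))$ calls. The tight general rate of Douglas-Rachford splitting also depends on the square root of the condition number [9]. Davydov, Jafarpour, Proskurnikov and Bullo [10] analyze splitting under maximum-norm hypotheses like (3), with bounds that remain polynomial in the condition number. Logarithmic dependence is classical for alternating direction methods with commuting linear operators [11]. Theorem 1 obtains subpolynomial dependence without linearity or commutativity.

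**Quadratic penalties.** For graph Laplacians with non-negativity constraints, Chen, Peng and Wang [12] give a randomized nearly linear time algorithm that works on the graph itself. Vladu [13] treats symmetric M-matrices with $\tilde O(N^{1/3})$ diagonally reweighted linear solves. Laplacian preconditioners can also be recovered from matrix-vector products by randomized semidefinite programming [14]. These methods use the quadratic structure, and they do more than apply a fixed denoiser and pixelwise maps.

Leaving the weights unchanged matters even in this case. Consider a translation-invariant quadratic difference penalty on a periodic grid, with an arbitrary, possibly dense, non-negative kernel. With uniform weights, $D_t$ costs two fast Fourier transforms, whereas reweighting destroys this structure. Additional non-uniform data weights, intervals, and prescribed values on any set of pixels can all be placed in the $g_i$. When $M/\varepsilon\le N^{O(1)}$, Theorem 1 solves the resulting problem deterministically in $N^{1+o(1)}$ arithmetic operations.

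**Origins of the ideas.** Step (8a) is a proximal point step, and $\gamma_i$ is a Yosida approximation. Shrinking a box around the solution is familiar from proximity scaling [15], and maximum-norm trust regions appear in box-constrained Newton methods [16]. The ingredient that we have not found elsewhere is Lemma 2, together with the recursion it permits. After a proximal step with parameter $\lambda$, a soft trust region of the same slope $\lambda$ is enough to control the frozen problem. The Appendix uses the resisting-oracle technique of Nemirovsky [17], which was applied to proximal oracles in [18].

**Limitations.** The constants in (5) are large, so Theorem 1 is an asymptotic result. We do not claim that it outperforms splitting methods at the accuracies customary in imaging. We also do not assert (3) for discrete isotropic TV, or for a penalty that includes a tomographic data term. For reconstruction, the theorems apply to the denoising subproblems of an outer iteration.

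## 5. Conclusions

For convex penalties whose denoisers obey the maximum principle, any separable convex term with multipliers bounded by $M$ can be added with $(M/\varepsilon)^{o(1)}$ calls to the unconstrained denoiser. This covers both situations in which the two-step solution of [1] was shown to fail. If the denoisers may expand the maximum norm by any fixed factor above one, the deterministic worst-case cost is polynomial. For the fused lasso with arbitrary weights and intervals, logarithmically many calls are exact. We do not know whether the bound in Theorem 1 can be reduced to a fixed power of $\log(M/\varepsilon)$.

## Appendix

### Examples proving Theorem 2

The notation here is independent of Sec. 2.4. Let

$$
k=\left\lfloor\left(\frac{(C-1)M}{80\,\varepsilon}\right)^{2/5}\right\rfloor .
$$

We may assume $k\ge3$, and it suffices to show that $k-2$ calls are not enough. The construction below can be rescaled by any positive factor. It therefore suffices to defeat the accuracy $\varepsilon_0=k^{-3/2}/2$ with multipliers bounded by $M_0=40k/(C-1)$.

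**The instances.** Divide $N=6k$ coordinates into three equal groups. Let

$$
U=\{(h,0,0):h\in\mathbb R^{2k}\},\qquad V=\{(0,h,-h):h\in\mathbb R^{2k}\},\qquad o=(\mathbf 1,0,0).
$$

Put $\alpha=(C-1)/(4\sqrt N)$, $c=\cos\alpha$ and $s=\sin\alpha$. Take orthonormal vectors $p_1,\dots,p_k\in U$ and $q_1,\dots,q_{k-1}\in V$, with $p_1$ fixed in advance.

Let $Q$ first rotate each plane $(p_j,q_j)$ by $\alpha$, then rotate each plane $(q_j,p_{j+1})$ by $\alpha$, and fix the orthogonal complement of these vectors. The orthonormal vectors $\ell_j=Qp_j$ are

$$
\begin{aligned}
\ell_1&=cp_1+cs\,q_1+s^2p_2,\\
\ell_j&=c^2p_j+cs(q_j-q_{j-1})+s^2p_{j+1}\qquad(1<j<k),\\
\ell_k&=cp_k-s\,q_{k-1}.
\end{aligned}
$$

Set $L=QU$, $R=\iota_{o+L}$ and $y=o+p_1$. Writing $\Pi$ for orthogonal projection, we have, for all $t$,

$$
D_t(z)=o+\Pi_L(z-o),\qquad \Pi_L=\Pi_U+\sum_{j=1}^k\big(\ell_j\ell_j^\top-p_jp_j^\top\big). \tag{15}
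$$

In the Euclidean operator norm, $\|Q-I\|_2\le2\alpha$, so $\|\Pi_L-\Pi_U\|_2\le4\alpha$. The maximum-norm Lipschitz constant of $D_t$ is therefore at most $1+4\alpha\sqrt N=C$.

**The solution.** Let

$$
e=\ell_1+\dots+\ell_{k-1}+c\,\ell_k=cp_1+p_2+\dots+p_k,\qquad E=\|e\|_2^2=k-1+c^2 .
$$

We verify that $x^*=o+ce/E$. This point lies in $o+L$. It is non-negative because $\|ce/E\|_2\le1$, and it vanishes on the last two groups. Define

$$
\zeta=\frac1s\sum_{j<k}\Big(1-\frac jE\Big)q_j,\qquad \mu=\zeta-\|\zeta\|\,(0,\mathbf 1,\mathbf 1).
$$

The vector $\mu$ is zero on the first group and non-positive on the others. It is thus an admissible multiplier for non-negativity at $x^*$.

For $j<k$, both $y-x^*$ and $\mu$ have inner product $c(1-j/E)$ with $\ell_1+\dots+\ell_j$. Both are orthogonal to $e$, and to the part of $U$ that is orthogonal to all the $p_j$. These vectors span $L$, so $y-x^*-\mu\perp L$ and the KKT conditions hold. Since $s\ge\alpha/2$,

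$$
\|\mu\|\le\frac{2\sqrt k}{s}\le\frac{16\sqrt6\,k}{C-1}\le M_0 .
$$

**The answers.** Let $z^1,\dots,z^{k-2}$ be the successive inputs chosen by the method, padded with arbitrary calls if it stops earlier. On receiving $z^m$, choose unit vectors $q_m\in V$ and $p_{m+1}\in U$ that are orthogonal to $z^1-o,\dots,z^m-o$ and to all vectors already chosen. This is possible because $\dim U=\dim V=2k$.

Later vectors will also be orthogonal to $z^m-o$. The terms with $j>m$ in (15) therefore vanish on this input, and the answer is determined by the vectors chosen so far.

After the last call, choose $q_{k-1}$ and $p_k$ orthogonal to all shifted inputs and all earlier vectors. Replacing $p_k$ by $-p_k$ changes no answer. The two corresponding solutions differ by $2cp_k/E$, and

$$
\left\|\frac{2c\,p_k}{E}\right\|\ge\frac{2c}{k\sqrt{2k}}>2\varepsilon_0 .
$$

The method gives the same output on both instances, so it fails on one of them. ∎
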